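\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{\varepsilon}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\eqd}{\overset{\mathrm D}{=}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Cut directions and the Gaussian limit of STIT forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An infinite random forest built from a stable under iteration (STIT)
tessellation is a kernel density estimator. Its kernel has been computed
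only for the Mondrian process. We study it in high dimension for arbitrary
cut directions. First, we prove that the kernel is asymptotically Gaussian,
in relative entropy per dimension, if and only if an explicit fourth moment
of the cut directions tends to zero. The limiting Gaussian is universal,
and we compute it. Second, we show that the same condition characterizes
the optimal cut directions. For estimating a Gaussian density in total
variation, a STIT forest has the smallest sample size of any nonnegative
kernel, up to a factor $e^{o(d)}$, exactly when the condition holds.
The Mondrian forest needs more than $1.14^d$ times as many samples, under
every linear change of coordinates. Optimality is possible with $m$ cut
directions if and only if $m/d\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

A stable under iteration (STIT) tessellation \cite{NW} divides $\RR^d$ by
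cutting each cell, recursively and independently, with a random
hyperplane. Its only parameter is a finite measure $\mu$ on the sphere,
which gives the rate of cuts in each direction. Coordinate directions give
the Mondrian process of Roy and Teh \cite{RT}. Other choices give oblique
forests such as those of \cite{Ge}.

O'Reilly and Tran \cite{OT} showed that the average of infinitely many STIT
histograms is a kernel estimator. Its kernel $K_\mu$ is the density of a
uniform point in the cell that contains the origin. They computed $K_\mu$
for the Mondrian process, whose cells are boxes, and left the general case
open because the law of the cell is not tractable. They also asked which
cut directions are best, and whether a STIT can produce a Gaussian kernel.

Later work has not needed the form of $K_\mu$. The minimax rates of
Mondrian forests \cite{MGS} hold for all STIT forests \cite{OT2}, so these
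rates do not separate one $\mu$ from another. O'Reilly \cite{O24} proved
that oblique cuts help when they are aligned with a relevant subspace, an
advantage that linear images of the Mondrian already have. Bonnet, O'Reilly
and Roy Choudhury \cite{BOR} proved that the cell and the density estimator
are stable under perturbations of $\mu$. For the isotropic cell in high
dimension there are bounds on the moments of the volume \cite{HH}, and a
uniform point is known to lie in a shell around the incenter whose two
radii differ by a constant factor \cite{O20}.

Once linear changes of coordinates are allowed for, do the cut directions
still matter? We show that they do, and that a single number decides
whether they are well chosen.

Here is a summary of the results. After a linear change of coordinates,
every $\mu$ satisfies $\int uu^T\dint\mu(u)=I$. In that position put
\[
\chi(\mu)=\frac1d\iint\langle u,v\rangle^4\dint\mu(u)\dint\mu(v).
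\]
This equals $1$ for the Mondrian and $3/(d+2)$ for the isotropic STIT.
Theorem \ref{thm:main} states that $K_\mu$ is within relative entropy
$o(d)$ of a Gaussian law if and only if $\chi(\mu)\to0$. The Gaussian can
then always be taken to be $N(0,2A^{-2}I)$, where
\begin{equation}\label{e:A}
A=\int_\RR\frac{\varphi(t)^2}{\Phi(t)(1-\Phi(t))}\dint t\approx1.806
\end{equation}
and $\varphi,\Phi$ are the standard normal density and distribution
function. The directions need no symmetry, smoothness or randomness.

We then turn to density estimation. Theorem \ref{thm:samples} concerns the
usual benchmark for the curse of dimensionality, the estimation of a
Gaussian density in $L^1$ \cite{ScW}. It finds the least sample size over
all nonnegative kernels, up to a factor $e^{o(d)}$, and shows that a STIT
forest attains it if and only if $\chi(\mu)\to0$. In particular, forests
with $O(d)$ cut directions lose an exponential factor, and so do forests
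that cut along random signed sums of boundedly many features. Proposition
\ref{prop:exchange} compares forests with the Gaussian kernel on all
Gaussian mixtures.

The constant $A$ is familiar from the perceptron. The number
$2/(A\sqrt\pi)\approx0.625$ is the coefficient of the learning curve of
Gy\"orgyi and Tishby \cite{GT}, whose replica formula is proved for i.i.d.\
inputs in \cite{BKM}. For isotropic cuts one could therefore predict the
variance in Theorem \ref{thm:main}. To our knowledge, its universality, the
convergence in entropy and the converse are new.

The proof of sufficiency rests on an exact integration by parts formula for
$K_\mu$. It also adapts several known ideas: linear decoding of one-bit
measurements \cite{DM}, localization by a Gaussian observation
\cite{Eldan}, second order Poincar\'e inequalities \cite{Ch}, and the
normality of typical marginals \cite{Su}. A linearization related to our
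Lemma \ref{lem:linear} underlies the Gaussian equivalence theorem of
\cite{Goldt}. The proof of necessity uses the fact that Gaussians are
extreme among nonnegative positive definite functions
\cite[Proposition 4.1]{JMR}.

\section{Stochastic geometry background}

General references are \cite{SW} for tessellations and \cite{LP} for
Poisson processes. We write $x_u=\langle x,u\rangle$ and
$H(u,t)=\{x:x_u=t\}$. The standard Gaussian density on $\RR^d$ is $\gamma$,
and $G$ is a vector with this density. Relative entropy is
$D(\cdot\|\cdot)$, and $C$ denotes absolute constants. Limits are taken as
$d\to\infty$. All results also hold along subsequences of dimensions, with
the same proofs.

\subsection{STIT tessellations and the forest kernel}
A \emph{cut measure} is a finite even measure $\mu$ on $\mathbb S^{d-1}$
whose support spans $\RR^d$. In the associated STIT, each cell is split by
the hyperplanes $H(u,t)$ that meet it at rate $\dint\mu(u)\dint t$, until
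time $1$. The cell $Z_0$ containing the origin has the same law as the zero
cell of the Poisson hyperplane process $\eta$ whose parameters $(u,t)$ have
intensity $\dint\mu(u)\dint t$ \cite{ST}. We always realize $Z_0$ in this
way. Running the STIT until time $\lambda$ replaces $\mu$ by $\lambda\mu$
and $Z_0$ by $Z_0/\lambda$. We will use the Mecke formula
\cite[Theorem 4.1]{LP},
\[
\EE\sum_{H\in\eta}F(H,\eta)
=\iint\EE F\bigl(H(u,t),\eta+\delta_{H(u,t)}\bigr)\dint t\dint\mu(u).
\]

A STIT forest averages the histograms of data $X^{(1)},\dots,X^{(n)}$ over
independent tessellations. By \cite[Proposition 5.1]{OT}, it converges as
the number of trees grows to $\frac1n\sum_iK_\mu(x-X^{(i)})$, where
\[
K_\mu(x)=\EE\left[\frac{1_{\{x\in Z_0\}}}{\vol(Z_0)}\right].
\]
For the Mondrian measure $\frac12\sum_j(\delta_{e_j}+\delta_{-e_j})$,
\cite[Theorem 5.1]{OT} gives
\begin{equation}\label{e:mondrian}
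K_\mu(x)=\prod_{j=1}^dk(x_j),\qquad k(t)=\int_1^\infty e^{-|t|s}s^{-2}\dint s.
\end{equation}
In general, $K_\mu(0)$ is the intensity of cells, which is the volume of
the associated zonoid \cite[Theorem 10.4.1 and (10.44)]{SW}. Conditioning
on $x\in Z_0$ deletes the hyperplanes that meet $[0,x]$, which enlarges the
cell. Hence
\begin{equation}\label{e:Kbound}
K_\mu(x)\le K_\mu(0)e^{-\int|x_u|\dint\mu(u)},\qquad
K_\mu(0)=\frac1{d!}\int|\det(u_1,\dots,u_d)|\dint\mu^{\otimes d}.
\end{equation}

\subsection{A uniform point in the zero cell}
Let $Y$ be uniform in $Z_0$, so that $Y$ has density $K_\mu$. By
stationarity, for measurable $F\ge0$,
\begin{equation}\label{e:reroot}
\EE F(\eta-Y)=\int\EE\,\frac{1_{\{-y\in Z_0\}}F(\eta)}{\vol(Z_0)}\dint y=\EE F(\eta).
\end{equation}
The same holds if the hyperplanes carry independent marks. Let $-X$ be the
centroid of $Z_0$, and put
\[
P=Z_0+X,\qquad X'=X+Y,\qquad \Sigma=\EE XX^T,\qquad \sigma(u)^2=u^T\Sigma u.
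\]
The cell $P$ has centroid $0$. By \eqref{e:reroot}, $(P,X)\eqd(P,X')$. So,
given $P$, the points $X$ and $X'$ are independent and uniform in $P$, and
$\Cov Y=2\Sigma$. Since $\eta\eqd-\eta$, we also have
$(X,X')\eqd(-X',-X)$, and therefore
\begin{equation}\label{e:midpoint}
\EE[X\mid Y]=-Y/2.
\end{equation}
We write $F_u(s)=\PP(X_u\le s\mid P)$. Adding $H(u,t)$ to $\eta$ amounts to
cutting $P$ by $H(u,t+X_u)$ and keeping the piece that contains $X$.

\subsection{Lewis position and diffuse directions}
The image of a STIT under an invertible matrix $T$ is a STIT, whose forest
kernel is the density of $TY$. Some image is in \emph{Lewis position},
meaning that $\int uu^T\dint\mu(u)=I$, and this image is unique up to an
orthogonal map \cite{Lewis,GP}. We define $\chi(\mu)$ in that position, so
$\chi$ is a linear invariant. A sequence of cut measures is \emph{diffuse}
if $\chi\to0$.

In Lewis position, $\nu=\mu/d$ is a probability measure, and so is
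$\theta_u^2\dint\mu(u)$ for each unit vector $\theta$. By duality,
\begin{equation}\label{e:bessel}
\Bigl|\int a(u)\,u\dint\mu(u)\Bigr|^2\le\int a^2\dint\mu,\qquad a\in L^2(\mu).
\end{equation}

\begin{ex}\label{ex:finite}
Suppose that $\mu$ has $m$ pairs of directions $\pm u_i$, with masses $c_i$
in Lewis position. Then $\chi\ge d^{-1}\sum c_i^2\ge d/m$. On the other
hand, the average of $l$ independently and uniformly rotated Mondrian
measures has $\EE\chi=1/l+3(1-1/l)/(d+2)$. So diffuse sequences with at
most $m$ directions exist if and only if $m/d\to\infty$. By
\cite[Theorem 3.1]{OT}, the averages just described can be simulated by a
Mondrian process in $\RR^{ld}$.
\end{ex}

\begin{ex}\label{ex:sparse}
Let $\nu$ be uniform on the unit vectors with $s$ nonzero coordinates, each
equal to $\pm s^{-1/2}$, in the spirit of the oblique splits of
\cite{Br}. If $J$ is the size of the intersection of two independent
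supports, then $\chi=ds^{-4}\EE[J+3J(J-1)]$. Hence
$s^{-2}\le\chi\le s^{-2}+3/d$, and the sequence is diffuse if and only if
$s\to\infty$.
\end{ex}

\section{The STIT forest kernel in high dimension}

\subsection{Characterization of Gaussian limits}
Throughout this section, $\mu$ is in Lewis position.

\begin{theorem}\label{thm:main}
For each $d$, let $\mu=\mu_d$ be a cut measure in Lewis position, and let
$Y$ have density $K_\mu$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\chi(\mu)\to0$.
\item[(b)] $D\bigl(K_\mu\,\|\,N(0,2A^{-2}I)\bigr)=o(d)$, with $A$ as in \eqref{e:A}.
\item[(c)] $D(K_\mu\|\Gamma_d)=o(d)$ for some Gaussian laws $\Gamma_d$.
\item[(d)] For some invertible matrices $T_d$ and some couplings of $Y$ and
$G$, we have $|T_dY-G|/\sqrt d\to0$ in probability.
\end{enumerate}
\end{theorem}

Clearly (b) implies (c). In (c) the best $\Gamma_d$ is $N(0,2\Sigma)$. So
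(c) implies (d) by Talagrand's inequality \cite{Ta}: a vector $V$ with
density $p$ can be coupled to $G$ with $\EE|V-G|^2\le2D(p\|\gamma)$. We
prove that (a) implies (b) in Section \ref{sec:suff}, and that (d) implies
(a) in Section \ref{sec:nec}.

\begin{rem}
For diffuse cuts, (b) and Talagrand's inequality give the thin-shell law
$|Y|^2/d\to2A^{-2}$ in probability. In the isotropic case $Y$ is
spherically symmetric, so every marginal of $K_\mu$ of fixed dimension
converges weakly to a Gaussian kernel. By contrast, the probability that
two points share a cell of a random partition is never a Gaussian kernel,
since one minus this probability satisfies the triangle inequality
\cite{Cha}.
\end{rem}

\subsection{Dimension-free bounds and integration by parts}
The two lemmas here hold for every $\mu$ in Lewis position.

\begin{lemma}\label{lem:moments}
For every unit vector $\theta$,
$\EE e^{|X_\theta|/32}\le\EE e^{|Y_\theta|/32}\le4$. In particular
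$\Sigma\le CI$. For $0<\kappa<1/2$, both $\nu\{\sigma<\kappa\}$ and the
proportion of eigenvalues of $\Sigma$ below $\kappa$ are at most
$C/\log(1/\kappa)$.
\end{lemma}

\begin{proof}
Let $a$ be the least number with $\EE e^{|Y_\theta|/a}\le4$ for all unit
$\theta$. It is finite by \eqref{e:Kbound}. Split $\eta$ into independent
processes $\eta_1,\eta_2$ of half the intensity. Let $Y^1$ be uniform in
the zero cell of $\eta_1$, independently of $Y$ given $(\eta_1,\eta_2)$.
Then $Y^1\eqd2Y$. Put
\[
\Xi=Y^1-2\sum_Hn_H,
\]
where $H$ runs over the hyperplanes of $\eta_2$ that separate $0$ from
$Y^1$, and $n_H$ is the unit normal pointing to the side of $Y^1$.

Given $Y^1=y$, these normals are $\operatorname{sgn}(y_u)u$, with $u$ from
a Poisson process of intensity $\frac12|y_u|\dint\mu(u)$. Their sum has
mean $y/2$. Since $e^x-1-x\le x^2$ for $|x|\le1$, for $|s|\le1/2$ we get
\[
\EE[e^{s\Xi_\theta}\mid Y^1=y]
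\le\exp\Bigl(2s^2\int|y_u|\theta_u^2\dint\mu\Bigr)
\le\int e^{2s^2|y_u|}\theta_u^2\dint\mu .
\]
For $s=\min\{1/2,(8a)^{-1/2}\}$ the right side has mean at most $2$. Thus
$\EE e^{s|\Xi_\theta|}\le4$.

The same hyperplanes separate $Y^1$ from $0$ and from $Y$. So moving the
origin to $Y$ turns $\Xi$ into $\Xi-Y$, and \eqref{e:reroot} gives
$\Xi-Y\eqd\Xi$. By convexity, $\EE e^{s|Y_\theta|/2}\le4$. Hence
$a\le\max\{4,2\sqrt{8a}\}$, that is, $a\le32$. The bound for $X$ follows
from $X=-\EE[Y\mid\eta]$.

Next, $\int\det(u_1,\dots,u_d)^2\dint\mu^{\otimes d}=d!$. So
\eqref{e:Kbound} and the Cauchy--Schwarz inequality give
$K_\mu\le(d^d/d!)^{1/2}\le e^{d/2}$. The entropy of $Y$ is therefore at
least $-d/2$, and it is at most $\frac12\log\det(4\pi e\Sigma)$. If
$\Sigma\le C_0I$ with $C_0\ge1$, concavity of the logarithm gives
\[
\int\log\frac{C_0}{\sigma^2}\dint\mu\le\tr\log(C_0\Sigma^{-1})\le Cd.
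\]
Markov's inequality yields the last assertion.
\end{proof}

Call a vector field $\xi:\RR^d\to\RR^d$ \emph{admissible} if it is $C^1$
and both $\xi$ and its derivative grow at most polynomially. Put
\[
U_u=F_u(X_u),\qquad U'_u=F_u(X'_u),\qquad
g(a,a')=\frac{1_{\{a<a'\}}}{a'}-\frac{1_{\{a>a'\}}}{1-a'}.
\]
For each $u$, the pair $(U_u,U_u')$ is uniform on $[0,1]^2$. Also
$g\in L^{3/2}([0,1]^2)$.

\begin{lemma}\label{lem:parts}
For admissible $\xi$,
\[
\EE\dv\xi(Y)=\int\EE\bigl[g(U_u,U'_u)\,\xi(Y)_u\bigr]\dint\mu(u).
\]
\end{lemma}

\begin{proof}
Write the hyperplanes as $H(u,t)$ with $t>0$, so that their intensity is
$2\dint t\dint\mu(u)$. The divergence theorem on $Z_0$ gives a sum over
facets. By the Mecke formula,
\begin{align*}
\EE\dv\xi(Y)
&=2\int\!\!\int_0^\infty\EE\,
\frac{\int_{Z_0\cap H(u,t)}\xi(y)_u\dint\mathcal H^{d-1}(y)}{\vol(Z_0\cap\{x_u\le t\})}
\dint t\dint\mu(u)\\
&=2\int\EE\,\frac{1_{\{Y_u>0\}}\,\xi(Y)_u}{U'_u}\dint\mu(u).
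\end{align*}
The second line uses $\vol(Z_0\cap\{x_u\le Y_u\})=U_u'\vol(Z_0)$. The
integrals converge absolutely by H\"older's inequality and
\eqref{e:Kbound}. Now average over $u$ and $-u$, using $U'_{-u}=1-U'_u$.
\end{proof}

\subsection{Marginals of a single cell}
We next show that, for diffuse cuts, the random distribution $F_u$ is
usually close to $N(0,\sigma(u)^2)$. Write $d_W$ for the $1$-Wasserstein
distance on $\RR$. A random vector $V$ has Poincar\'e constant $1/r$ if
$\Var f(V)\le r^{-1}\EE|\nabla f(V)|^2$ for all locally Lipschitz $f$.

\begin{lemma}\label{lem:linear}
Let $V,V'$ be independent centered vectors in $\RR^d$ with Poincar\'e
constant $1/r$. Let $\psi_u\in C^2(\RR^2)$ be a measurable family with
$\|\nabla^2\psi_u\|_{HS}\le L$ and with $\psi_u(0),\nabla\psi_u(0)$
bounded. Evaluate $\psi_u$ and its derivatives at $(V_u,V_u')$, and put
\[
R=\int\bigl[\psi_u-\EE\psi_u-(\EE\partial_1\psi_u)V_u-(\EE\partial_2\psi_u)V'_u\bigr]\,u\dint\mu(u).
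\]
Then $\EE|R|^2\le L^2r^{-2}d\sqrt\chi$. Moreover, with $s_u^2=\EE V_u^2$,
\begin{equation}\label{e:clt}
\int d_W\bigl(V_u,N(0,s_u^2)\bigr)^3\dint\nu(u)\le Cr^{-3/2}\chi^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
As a function of $(V,V')$, the vector $R$ has mean zero, and so do its
first derivatives. Two applications of the Poincar\'e inequality give
\[
r^2\,\EE|R|^2\le\EE\iint\langle\nabla^2\psi_u,\nabla^2\psi_v\rangle
\langle u,v\rangle^3\dint\mu\dint\mu
\le L^2\iint|\langle u,v\rangle|^3\dint\mu\dint\mu.
\]
Since $\iint\langle u,v\rangle^2\dint\mu\dint\mu=d$, the last integral is
at most $d\sqrt\chi$.

The solution of Stein's equation for a $1$-Lipschitz test function has
second derivative bounded by $2$ \cite[Lemma 2.4]{CGS}. Let $w_u$ be the
distance in \eqref{e:clt}, so that $w_u\le2s_u$. After scaling, we can
choose functions $\psi_u$ of one variable, measurably in $u$, with
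$|\psi_u''|\le1$, $\psi_u(0)=\psi_u'(0)=0$ and
\[
\EE[V_u\psi_u(V_u)]-s_u^2\,\EE\psi_u'(V_u)\ge s_u^2w_u/4\ge w_u^3/16.
\]
The $\mu$-integral of the left side is $\EE\langle V,R\rangle$, which is at
most $(d/r)^{1/2}(\EE|R|^2)^{1/2}$.
\end{proof}

To obtain a Poincar\'e inequality on the cell, we reveal a very noisy
observation of $X$. For $0<r\le1$ let $W=X+G/\sqrt r$, with $G$ independent
of everything else. Let $\rho$ be the law of $X$ given $(P,W)$. Its density
is proportional to $1_P(x)e^{-r|x-W|^2/2}$, so it has Poincar\'e constant
$1/r$ \cite{BL}. Let $m$ be its mean, and let $F_u^\rho$ and $s_u^2$ be the
distribution function and variance of $x_u$ under $\rho$.

\begin{lemma}\label{lem:info}
For each $r_0\in(0,1]$ there is $r\in[r_0/4,r_0]$, depending on $\mu$, with
\[
\EE\iint\bigl(F_u^\rho(s)-F_u(s)\bigr)^2\dint s\dint\nu(u)\le Cr_0.
\]
\end{lemma}

\begin{proof}
For $V$ uniform in a convex body $Q$, put
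\[
j_r(Q)=\iint I\bigl(1_{\{V_u\le s\}};\,V+G/\sqrt r\bigr)\dint s\dint\mu(u),
\]
where $I$ is mutual information. This is translation invariant, and
$j_r(Q/\lambda)=\lambda^{-1}j_{r/\lambda^2}(Q)$.

Take $W=X+G/\sqrt{r_0}$. Let independent new hyperplanes arrive at times
$\lambda\in(1,2]$ at rate $\dint\mu\dint s$. Finitely many of them meet
$P$. For each, record the side on which $X$ lies. Given $P$ and the record
up to time $\lambda$, the point $X$ is uniform in the piece $P_\lambda$
that contains it. By stationarity of the new hyperplanes,
$P_\lambda-X\eqd Z_0/\lambda$. The chain rule for mutual information and
the Mecke formula give
\begin{align*}
\int_1^2\lambda^{-1}\EE j_{r_0/\lambda^2}(P)\dint\lambda
&=I(\text{sides};W\mid P,\text{new hyperplanes})\\
&\le I(X;W\mid P)\le\tfrac12r_0\,\EE|X|^2\le Cr_0d.
\end{align*}
So $\EE j_r(P)\le Cr_0d$ for some $r=r_0/\lambda^2$. Apply Pinsker's
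inequality.
\end{proof}

\begin{lemma}\label{lem:conc}
We have $\int\Var(s_\theta^2)\dint\nu(\theta)\le C_r\chi^{1/42}$, where
$C_r$ depends only on a lower bound for $r$.
\end{lemma}

\begin{proof}
We first fix $\rho$ and let $V,V'$ be independent with law $\rho$. For
$f\in L^2(\rho\otimes\rho)$ put
\[
[f]^2=\int\Cov\bigl(f,\tfrac12(V_\theta-V'_\theta)^2\bigr)^2\dint\mu(\theta).
\]
Give the symmetric matrices the Hilbert--Schmidt inner product. Let
$\mathcal QB$ be the quadratic form $\frac12(V-V')^TB(V-V')$ minus its
mean. The Poincar\'e inequality gives $\|\mathcal Q\|\le2/r$. Define the
symmetric operator $\mathcal T$ by
$\langle B,\mathcal TB\rangle=\int(\theta^TB\theta)^2\dint\mu(\theta)$.
Since $(\theta^TB\theta)^2\le|B\theta|^2$, we have
\[
0\le\mathcal T\le\mathrm{Id},\qquad\|\mathcal T\|_{HS}^2=\chi d,\qquad
[f]^2=\langle\mathcal Q^*f,\mathcal T\mathcal Q^*f\rangle.
\]
Suppose that a family $(f_i)$, indexed by a measure space, satisfies
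$\int\Var f_i\dint i\le\alpha d$, and that
$\Var(\int a_if_i\dint i)\le\beta\int a_i^2\dint i$ for all $a$. Then the
operator $\mathcal D=\int\mathcal Q^*f_i\otimes\mathcal Q^*f_i\dint i$ has
trace at most $C_r\alpha d$ and norm at most $C_r\beta$. Hence
\begin{equation}\label{e:family}
\int[f_i]^2\dint i=\tr(\mathcal T\mathcal D)
\le\|\mathcal T\|_{HS}\|\mathcal D\|_{HS}\le C_rd\sqrt{\alpha\beta\chi}.
\end{equation}

Now $s_\theta^2$ is the variance of $x_\theta$ under the density
proportional to $1_{Z_0}(x)e^{\sqrt r\langle G,x\rangle-r|x|^2/2}$. It is
thus a bounded function $S$ of the independent pair $(\eta,G)$. The
Gaussian and Poisson Poincar\'e inequalities \cite[Theorem 18.7]{LP} give
\[
\Var S\le\EE|\nabla_GS|^2+
\EE\iint\bigl(S(\eta+\delta_{H(u,t)},G)-S(\eta,G)\bigr)^2\dint t\dint\mu(u).
\]
We integrate this against $\dint\mu(\theta)$. The first term becomes
$r\,\EE\sum_{j\le d}[V_j+V'_j]^2$, which is at most $C_rd\sqrt\chi$ by
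\eqref{e:family}.

For the second term, substitute $s=t+X_u$ and condition on $(P,W)$. Put
$F=F_u^\rho(s)$, $M_u=\max(V_u,V_u')$ and $e_{u,s}=1_{\{M_u\le s\}}$. With
probability $F$, the added hyperplane restricts $\rho$ to $\{x_u\le s\}$.
This changes $s_\theta^2$ by
$F^{-2}\Cov(e_{u,s},\frac12(V_\theta-V'_\theta)^2)$. The other side
contributes equally because $\mu$ is even. So the second term becomes
\[
2\,\EE\iint F^{-3}[e_{u,s}]^2\dint s\dint\mu(u).
\]
Fix $0<\delta\le1/2$ and split the integral at $F=\delta$.

Under a log-concave law, quadratic polynomials satisfy
$\|q\|_8\le C\|q\|_2$ \cite{CW}. By duality,
$[e_{u,s}]^2\le C_r\|e_{u,s}\|_{8/7}^2=C_rF^{7/2}$. The Poincar\'e
inequality gives exponential tails about the median, so
$\int_{\{F\le1/2\}}F^{1/4}\dint s\le C_r$. The region $F<\delta$ therefore
contributes at most $C_rd\,\delta^{1/4}$.

For the other region, smooth the indicator by putting
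$f_{u,s}=\delta^{-4}\int_s^{s+\delta^4}e_{u,t}\dint t$. Then
$\int(e_{u,s}-f_{u,s})^2\dint s\le\delta^4$, so
$\iint[e_{u,s}-f_{u,s}]^2\dint s\dint\mu\le C_rd\,\delta^4$. Also
\[
\int\Var f_{u,s}\dint s\le\int\Var e_{u,s}\dint s\le(\Var M_u)^{1/2}\le r^{-1/2}.
\]
The gradient of $\iint a(u,s)f_{u,s}\dint s\dint\mu$ in $(V,V')$ is
\[
-\int b(u)\bigl(u1_{\{V_u>V'_u\}},\,u1_{\{V_u<V'_u\}}\bigr)\dint\mu(u),
\qquad b(u)=\delta^{-4}\int_{M_u-\delta^4}^{M_u}a(u,s)\dint s.
\]
By \eqref{e:bessel}, its squared length is at most
$\int b^2\dint\mu\le\delta^{-4}\iint a^2\dint s\dint\mu$. So
\eqref{e:family} applies to $(f_{u,s})$ with $\alpha=r^{-1/2}$ and
$\beta=r^{-1}\delta^{-4}$. The region $F\ge\delta$ therefore contributes at
most $C_rd(\delta+\delta^{-5}\sqrt\chi)$. Take $\delta=\chi^{2/21}/2$.
\end{proof}

\begin{prop}\label{prop:cell}
Suppose $\chi\to0$, and let $u$ have law $\nu$ and be independent of
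everything else. One can choose $r=r_d\to0$ with $r^{-6}\chi\to0$ so that
$m_u\to0$ in $L^2$ and, in probability,
\[
d_W\bigl(F_u,N(0,\sigma(u)^2)\bigr)\to0,\qquad
d_W\bigl(F^\rho_u,N(0,\sigma(u)^2)\bigr)\to0.
\]
\end{prop}

\begin{proof}
Take $r$ from Lemma \ref{lem:info}, with $r_0\to0$ so slowly that
$r^{-6}\chi\to0$ and $C_r\chi^{1/42}\to0$. For every $L>0$,
\[
\EE\,d_W(F_u^\rho,F_u)=\EE\int|F_u^\rho-F_u|\dint s
\le\sqrt{CLr_0}+2\,\EE(|X_u|-L)_+.
\]
So $\EE\,d_W(F_u^\rho,F_u)\to0$ by Lemma \ref{lem:moments}. Since $F_u$ has
mean zero, $m_u\to0$ in $L^1$. The convergence holds in $L^2$ because
$\EE m_u^4\le\EE X_u^4\le C$. Now $\sigma(u)^2=\EE[s_u^2+m_u^2\mid u]$, so
Lemma \ref{lem:conc} gives $s_u^2-\sigma(u)^2\to0$ in probability. Finally,
apply \eqref{e:clt} to $X-m$, conditionally on $(P,W)$.
\end{proof}

\subsection{Convergence of the kernel}\label{sec:suff}

\begin{proof}[Proof of Theorem \ref{thm:main}, (a) implies (b)]
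As above, $u$ has law $\nu$. Expectations and norms $\|\cdot\|_q$ include
the average over $u$. For a random variable $a=a_u$, define
\[
\mathcal E(a)=\sup\bigl\{|d^{-1}\EE\dv\xi(Y)-\EE[a_u\,\xi(Y)_u]|:\
\xi\text{ admissible},\ \|\xi(Y)_u\|_3\le1\bigr\}.
\]
Lemma \ref{lem:parts} says that $\mathcal E(g(U_u,U_u'))=0$. By H\"older's
inequality,
\begin{equation}\label{e:perturb}
\mathcal E(a+b)\le\mathcal E(a)+
\min\Bigl\{\|b\|_{3/2},\ \Bigl(\frac1d\EE\Bigl|\int b_v\,v\dint\mu(v)\Bigr|^2\Bigr)^{1/2}\Bigr\}.
\end{equation}

\emph{Step 1: linearization.} Let $N,N'$ be independent standard normal
variables, and put $g_0=g(\Phi(N),\Phi(N'))$. Direct integration gives
\[
\EE[g_0\mid N']=0,\qquad
\EE[Ng_0\mid N']=-\frac{\varphi(N')}{\Phi(N')(1-\Phi(N'))}.
\]
Thus $\EE g_0=\EE N'g_0=0$ and $\EE Ng_0=-A$.

Fix $\kappa\in(0,1/2)$. Choose a smooth compactly supported $\psi$ with
$\|\psi(N,N')-g_0\|_{3/2}\le\kappa$. Gaussian integration by parts shows
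that $\EE\psi$, $\EE\partial_1\psi+A$ and $\EE\partial_2\psi$ are
$O(\kappa)$. Put
\[
\tau(u)=\max(\sigma(u),\kappa),\qquad
\psi_u(z,z')=1_{\{\sigma(u)\ge\kappa\}}\,\psi\bigl(z/\tau(u),z'/\tau(u)\bigr).
\]
Below, $\omega(\kappa)$ denotes quantities independent of $d$ that tend to
$0$ with $\kappa$. By Lemma \ref{lem:moments},
$\nu\{\sigma<\kappa\}\le\omega(\kappa)$.

Take $r$ from Proposition \ref{prop:cell}. Make an observation $W'$ of $X'$
with independent noise, and let $m'=\EE[X'\mid P,W']$. Put $V=X-m$ and
$V'=X'-m'$. Given $(P,W,W')$, these vectors satisfy the hypotheses of Lemma
\ref{lem:linear}.

On $\{\sigma(u)\ge\kappa\}$, Proposition \ref{prop:cell} gives
$\sup_s|F_u(s)-\Phi(s/\sigma(u))|\to0$ in probability. Hence
$\Phi^{-1}(U_u)-V_u/\tau(u)\to0$ in probability there, and likewise for the
primed variables. Therefore
\[
\limsup_d\|g(U_u,U_u')-\psi_u(V_u,V'_u)\|_{3/2}\le\omega(\kappa).
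\]
On the same event, the conditional means of $\psi_u$,
$\tau\partial_1\psi_u$ and $\tau\partial_2\psi_u$ given $(P,W,W',u)$
converge to $\EE\psi$, $\EE\partial_1\psi$ and $\EE\partial_2\psi$,
boundedly and in probability. The remainder in Lemma \ref{lem:linear} has
$\EE|R|^2=o(d)$. Given $u$, each of $V_u/\tau$, $V'_u/\tau$ and $X_u/\tau$
has second moment at most $1$, and $\|(V_u-X_u)/\tau\|_2\to0$. So
\eqref{e:perturb} gives
\[
\limsup_d\mathcal E(-AX_u/\tau(u))\le\omega(\kappa).
\]
By \eqref{e:midpoint}, replacing $X$ by $-Y/2$ does not change the left
side. Letting $\kappa=\kappa_d\to0$ slowly, we obtain
\begin{equation}\label{e:stein1}
\mathcal E\Bigl(\frac{AY_u}{2\tau(u)}\Bigr)\to0.
\end{equation}

\emph{Step 2: the variance.} Let $M=A\int\tau^{-1}uu^T\dint\mu$. Since
$\tau\le C$, we have $\|M^{-1}\|\le C$. Take $\xi(y)=By$ in
\eqref{e:stein1}. For $\|B\|\le C$, Lemma \ref{lem:moments} gives
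$\tr B=\tr(B\Sigma M)+o(d)$.

With $B=I$ we get $A\int\sigma^2\tau^{-1}\dint\nu\to1$. Hence
$\int\sigma\dint\nu\to1/A$ and $\int\tau\dint\nu\to1/A$. With $B=M^{-1}$ we
get
\[
\int\sigma^2\dint\nu=\frac{\tr M^{-1}}d+o(1)
\le\frac1A\int\tau\dint\nu+o(1)=\frac1{A^2}+o(1).
\]
The inequality is Jensen's, applied to $\theta_u^2\dint\mu(u)$ for each
$\theta$ in an orthonormal eigenbasis of $M$. It follows that
$\sigma\to1/A$ in $L^2(\nu)$. Therefore
$\|Y_u/\tau-AY_u\|_2^2=2\int(\sigma/\tau-A\sigma)^2\dint\nu\to0$.

Put $\tilde Y=AY/\sqrt2$. We have shown that there are $\ee_d\to0$ such
that, for all admissible $\xi$,
\begin{equation}\label{e:stein2}
\bigl|\EE\dv\xi(\tilde Y)-\EE\langle\xi(\tilde Y),\tilde Y\rangle\bigr|
\le\ee_d\,d\,\|\xi(\tilde Y)_u\|_3.
\end{equation}

\emph{Step 3: entropy.} Let $c_t=(1-e^{-2t})^{1/2}$, and let $p_t$ be the
density of $Y^t=e^{-t}\tilde Y+c_tG$, with $G$ independent of $\tilde Y$.
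Put
\[
\zeta_t(x)=\nabla\log(p_t/\gamma)(x)=x-c_t^{-1}\EE[G\mid Y^t=x].
\]
This field is admissible, because $\EE[|G|^2\mid Y^t=x]$ grows at most
quadratically in $x$. Also $\|\zeta_t(Y^t)_u\|_3\le C/c_t$. Let
$\xi_t(y)=\EE\zeta_t(e^{-t}y+c_tG)$. Integrate by parts, first against
$p_t$ and then in $G$, to get
\[
\EE|\zeta_t(Y^t)|^2=\EE\bigl[\langle\zeta_t(Y^t),Y^t\rangle-\dv\zeta_t(Y^t)\bigr]
=e^{-t}\,\EE\bigl[\langle\xi_t(\tilde Y),\tilde Y\rangle-\dv\xi_t(\tilde Y)\bigr].
\]
By \eqref{e:stein2}, this is at most $C\ee_d\,d\,e^{-t}/c_t$. De Bruijn's
identity \cite[Section 5.2]{BGL} states that
$D(p_0\|\gamma)=\int_0^\infty\EE|\zeta_t(Y^t)|^2\dint t$. Since
$e^{-t}/c_t$ is integrable, (b) follows.
\end{proof}

\subsection{Necessity of diffuse directions}\label{sec:nec}
The idea is that a Gaussian marginal of $K_\mu$ forces almost all cells to
have the same variance in that direction. If $\mu$ is not diffuse, one
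extra cut lowers this variance by a fixed amount, and one extra cut is not
a rare event.

\begin{proof}[Proof of Theorem \ref{thm:main}, (d) implies (a)]
\emph{Step 1: removing $T$.} By polar decomposition we may take $T=T_d$
positive definite. Choose an absolute constant $t_0>0$ with
$t_0^2\Cov Y\le I/16$. Let $\Pi$ be the spectral projection of $T$ for the
eigenvalues below $t_0$, and let $l$ be its rank. Then
$|\Pi TY|\le\sqrt l/2$ with probability at least $3/4$, whereas
$|\Pi G|/\sqrt l\to1$ if $l\to\infty$. So (d) forces $l=o(d)$.

The Gaussian vector $\tilde G=(I-\Pi)T^{-1}G$ has covariance at most
$t_0^{-2}I$, and
\[
Y-\tilde G=\Pi Y+(I-\Pi)T^{-1}(TY-G).
\]
Thus $|Y-\tilde G|^2/d\to0$ in probability. Since
$\EE|Y-\tilde G|^4\le Cd^2$, we get $\EE|Y-\tilde G|^2=o(d)$.

\emph{Step 2: choosing a direction.} Suppose that $\chi\ge\chi_0>0$ along a
subsequence. The norm $q(w)=(\int w_v^4\dint\mu(v))^{1/4}$ satisfies
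$q(w)\le|w|$ and $\int q(u)^4\dint\nu=\chi$. So $q(u)^4\ge\chi_0/2$ on a
set of $\nu$-measure at least $\chi_0/2$.

Let $\Pi_\kappa$ be the spectral projection of $\Sigma$ for the eigenvalues
below $\kappa$, and put $B=\Sigma^{-1}(I-\Pi_\kappa)$. By Lemma
\ref{lem:moments}, $\int|\Pi_\kappa u|^2\dint\nu\le C/\log(1/\kappa)$. We
can therefore fix $\kappa,c_0>0$ such that
$q(\Sigma Bu)=q(u-\Pi_\kappa u)\ge c_0$ on a set of $\nu$-measure at least
$\chi_0/4$. Also
\[
\int\EE\langle Y-\tilde G,Bu\rangle^2\dint\nu(u)\le\kappa^{-2}\,\EE|Y-\tilde G|^2/d\to0.
\]
So, along a further subsequence, there are vectors $\theta=Bu$ such that
\[
|\theta|\le1/\kappa,\qquad|\Sigma\theta|\le1,\qquad q(\Sigma\theta)\ge c_0,
\qquad Y_\theta\to N(0,2b)\text{ in law}.
\]
All moments of $Y_\theta$ are bounded, so $b=\lim\theta^T\Sigma\theta$.
This limit is positive because $\theta^T\Sigma\theta\ge|\Sigma\theta|^2/C$.

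Put $c_1=c_0^2/2$ and $S=\{v\in\mathbb S^{d-1}:\theta^T\Sigma v\ge c_1\}$.
Since $\mu$ is even, $c_0^4\le q(\Sigma\theta)^4\le c_1^2+2\mu(S)$. Together
with Markov's inequality, this gives $c_1^2\le\mu(S)\le c_1^{-2}$.

\emph{Step 3: the variance of the cell concentrates.} Let
$J=J(\eta)=\Var(X_\theta\mid P)$. We claim that $J\to b$ in probability.
Let $(Y_*,J_*)$ be a subsequential limit in law of $(Y_\theta,J)$, and let
$w:\RR\to[0,1]$ be continuous. Then
\[
\EE[w(J)e^{itY_\theta}]=\EE\bigl[w(J)\,|\EE[e^{itX_\theta}\mid P]|^2\bigr]\ge0,
\]
and the same holds for $1-w$. So the measure $\EE[w(J_*);Y_*\in\cdot\,]$ has
Fourier transform between $0$ and $e^{-bt^2}$. Its density is at most that
of $N(0,2b)$.

Hardy's uncertainty principle \cite{Hardy} states that a function that is
$O(e^{-x^2/(4b)})$, with Fourier transform $O(e^{-bt^2})$, is a multiple of
$e^{-x^2/(4b)}$. Hence $Y_*$ is independent of $J_*$. Passing to the limit
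in $\EE[w(J)Y_\theta^2]=2\,\EE[w(J)J]$ gives
$b\,\EE w(J_*)=\EE[w(J_*)J_*]$ for all $w$. So $J_*=b$, proving the claim.

\emph{Step 4: one more cut.} Let $[x]_L$ be $x$ truncated to $[-L,L]$. By
Lemma \ref{lem:moments}, we can fix $L$ with
$\EE(X_\theta[X_v]_L)\ge c_1/2$ for all $v\in S$. Independently of $\eta$
and of each other, draw $v$ from $\mu$ conditioned on $S$, and $s$
uniformly from $[-L,L]$. Cut $P$ by $H(v,s)$. The variance of $x_\theta$ on
the piece containing $X$ is $J'=J(\eta+\delta_{H(v,s-X_v)})$. The law of
total variance and Jensen's inequality give
\begin{align*}
\EE J-\EE J'
&=\EE\,\frac{\EE[X_\theta1_{\{X_v>s\}}\mid P,v,s]^2}{F_v(s)(1-F_v(s))}\\
&\ge\bigl(\EE X_\theta1_{\{X_v>s\}}\bigr)^2
=\Bigl(\frac{\EE X_\theta[X_v]_L}{2L}\Bigr)^2\ge\Bigl(\frac{c_1}{4L}\Bigr)^2,
\end{align*}
with the convention $0/0=0$. Thus $\limsup\EE J'<b$.

On the other hand, fix $\ee,R>0$. Let $N_R$ be the number of parameters
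$(v,t)$ of $\eta$ in $S\times[-L-R,L+R]$. This is a Poisson variable with
bounded mean. The Mecke formula gives
\[
\PP(|J'-b|>\ee)\le\PP(|X_v|>R)+\frac{\EE[N_R1_{\{|J-b|>\ee\}}]}{2L\mu(S)}.
\]
The last term tends to $0$ by Step 3 and the Cauchy--Schwarz inequality.
The first is at most $4e^{-R/32}$. So $J'\to b$ in probability, and Fatou's
lemma gives $\liminf\EE J'\ge b$. This is a contradiction.
\end{proof}

\section{Optimal cut directions for density estimation}

In this section a kernel is any probability density $K$ on $\RR^d$. If $Y$
has density $K$, we write $K^T$ for the density of $TY$, where $T$ is an
invertible matrix or a positive scalar. For $n$ independent samples from a
density $f$, let $\hat f(x)=\frac1n\sum_iK(x-X^{(i)})$. Its total variation
risk is
\[
R_n(K,f)=\tfrac12\EE\|\hat f-f\|_1=\EE\int(f-\hat f)_+.
\]
Define the sample size needed with the best bandwidth matrix,
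\[
n_\ee(K)=\min\{n:\ R_n(K^T,\gamma)\le\ee\text{ for some invertible }T\}.
\]
For $K=K_\mu$ this optimizes over the lifetime and over all linear images
of the tessellation. A forest with finitely many trees has risk at least
that of the infinite forest, by Jensen's inequality. Its risk converges to
that value as trees are added. So the lower bounds below hold for any
number of trees, and the upper bounds hold for sufficiently many.

The density $k$ in \eqref{e:mondrian} has variance $1$. Put
\[
\Delta=D(k\|\varphi)=\tfrac12\log(2\pi e)+\int k\log k.
\]
Since $\int|t|k(t)\dint t=2/3$, the entropy of $k$ is at most
$\log(4e/3)$, that of the Laplace law with this absolute mean. Hence
$e^\Delta\ge\frac34\sqrt{2\pi/e}>1.14$.

\begin{theorem}\label{thm:samples}
Fix $\ee\in(0,1)$. Put $b=2\sqrt2\,\Phi^{-1}(\frac{1+\ee}2)$ and
$n_*=(\sqrt d/b)^{d/2}$.
\begin{enumerate}
\item[(i)] Every sequence of kernels satisfies $n_\ee(K)\ge n_*e^{-o(d)}$.
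\item[(ii)] A sequence of STIT forests satisfies
$n_\ee(K_\mu)=n_*e^{o(d)}$ if and only if $\chi(\mu)\to0$.
\item[(iii)] The Mondrian forest satisfies $n_\ee(K_\mu)=n_*e^{\Delta d+o(d)}$.
\end{enumerate}
\end{theorem}

Applying (ii) along subsequences shows that the loss is exponential in $d$
whenever $\chi$ is bounded away from $0$. By Examples \ref{ex:finite} and
\ref{ex:sparse}, this covers every forest with $O(d)$ directions, and
sparse oblique forests of bounded sparsity. Letting $m/d$ or $s$ grow
arbitrarily slowly in those examples removes the loss.

\subsection{Comparison with the Gaussian kernel}
The upper bounds come from a comparison that holds for a nonparametric
class of densities. The sampling part of its proof is the soft covering
argument of Han and Verd\'u \cite{HV}. Related thresholds for radial
kernels appear in \cite{BM}.

\begin{prop}\label{prop:exchange}
Let $(K,\Delta_0)$ be either $(K_\mu^{A/\sqrt2},0)$ for a diffuse sequence
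in Lewis position, or $(k^{\otimes d},\Delta)$. Let $0<h=O(d^{-1/4})$, and
let $f$ be the convolution of $\gamma$ with an arbitrary probability
measure. For fixed $\delta>0$ and any sample sizes $n,n'$,
\begin{align*}
R_{n'}(K^h,f)&\le R_n(\gamma^h,f)+o(1)&&\text{if } n'\ge ne^{(\Delta_0+\delta)d},\\
R_{n'}(K^h,f)&\ge R_n(\gamma^h,f)-o(1)&&\text{if } n'\le ne^{(\Delta_0-\delta)d}.
\end{align*}
\end{prop}

\begin{proof}
\emph{Bias.} We show that $\|\gamma*K^h-\gamma*\gamma^h\|_1\to0$, which
implies the same with $f$ in place of $\gamma$. Let $Y$ have density $K$,
couple it with $G$, and let $\mathcal G$ be an event of probability tending
to $1$. For $V\in\{Y,G\}$ put
\[
\ell_V(x)=\EE\bigl[1_{\mathcal G}\,e^{h\langle x,V\rangle-h^2|V|^2/2}\bigr].
\]
The functions $\ell_Y\gamma$ and $\ell_G\gamma$ are within $o(1)$ in $L^1$
of the two convolutions. So it suffices that $\ell_Y-\ell_G\to0$ in
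$L^2(\gamma)$. With primes denoting an independent copy,
\[
\int\ell_V\ell_{\tilde V}\gamma
=\EE\bigl[1_{\mathcal G}1_{\mathcal G'}e^{h^2\langle V,\tilde V'\rangle}\bigr].
\]
We need the values for $(Y,Y)$, $(Y,G)$ and $(G,G)$ to differ by $o(1)$.

In the diffuse case, Theorem \ref{thm:main} and Talagrand's inequality let
us take $\mathcal G=\{|Y-G|\le\delta_d\sqrt d,\ |G|\le2\sqrt d\}$ with
$\delta_d\to0$. The variable $1_{\mathcal G}e^{h^2\langle G,G'\rangle}$ is
bounded in every $L^p$. The other two exponents differ from
$h^2\langle G,G'\rangle$ by
\[
h^2\langle Y-G,Y'\rangle+h^2\langle G,Y'-G'\rangle
\qquad\text{and}\qquad h^2\langle Y-G,G'\rangle.
\]
On $\mathcal G\cap\mathcal G'$, each term pairs a vector of length
$O(\delta_d)$ with an independent copy of $Y$ or $G$. By Lemma
\ref{lem:moments}, its exponential tends to $1$ in every $L^p$ on that
event. H\"older's inequality gives the claim.

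In the Mondrian case, take $G$ independent of $Y$ and
$\mathcal G=\{\max_j|Y_j|\le\log^2d\}$. Each of the three expectations
factors over coordinates. By Taylor expansion it equals
$(1+h^4/2+o(1/d))^d$, and the claim follows because $dh^4=O(1)$.

\emph{Sampling error.} For the moment let $K$ be any kernel, and put
\[
\bar f=f*K,\qquad \Psi(t)=\int\bigl(f-\bar f1_{\{\bar f\ge t\}}\bigr)_+.
\]
Suppose that $K$ has mass at most $\alpha$ outside $\{v/L\le K\le vL\}$,
where $v>0$ and $L\ge1$. Then
\begin{equation}\label{e:cover}
\Psi\Bigl(\frac v{nL^2}\Bigr)-\alpha-\frac1L\le R_n(K,f)
\le\Psi\Bigl(\frac{vL^2}n\Bigr)+\alpha+\frac1{\sqrt L}.
\end{equation}
To see this, let $\hat f_0$ be the estimator built from the restriction of
$K$ to that set. Then $\hat f_0\le\hat f$ and
$\int(\hat f-\hat f_0)\le\alpha$. Where $\bar f\ge vL^2/n$, we have
$\Var\hat f_0\le vL\bar f/n\le\bar f^2/L$. Elsewhere $(f-\hat f)_+\le f$.
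This gives the upper bound. Where $\bar f<v/(nL^2)$, Markov's inequality
gives $\PP(\hat f_0>0)\le1/L$. Elsewhere
$\EE(f-\hat f)_+\ge(f-\bar f)_+$. This gives the lower bound.

Take $L=e^{\delta d/5}$. For $\gamma^h$ we can use $v=(2\pi eh^2)^{-d/2}$,
with $\alpha\to0$. For the kernel $K^h$ of the statement we can use
$ve^{\Delta_0d}$. In the Mondrian case this is the law of large numbers. In
the diffuse case it follows from $|Y|^2/d\to1$ and
$\EE|\log(K/\gamma)(Y)|\le D(K\|\gamma)+2=o(d)$.

Finally, $\Psi$ is nondecreasing. If $\Psi_1,\Psi_2$ are built from
$\bar f_1,\bar f_2$, then
$\Psi_1(t)\le\Psi_2(2t)+2\|\bar f_1-\bar f_2\|_1$. Both assertions now
follow from \eqref{e:cover} and the bias estimate.
\end{proof}

\subsection{Sharp sample sizes}

\begin{proof}[Proof of Theorem \ref{thm:samples}]
\emph{Upper bounds.} Let $h^2=b'/\sqrt d$ with $0<b'<b$. By the central
limit theorem for $|G|^2$,
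\[
\tfrac12\|\gamma-\gamma*\gamma^h\|_1\to2\Phi\bigl(b'/(2\sqrt2)\bigr)-1<\ee.
\]
For $n=\lceil h^{-d}e^{\delta d}\rceil$, the upper threshold in
\eqref{e:cover} is at most $(2\pi e)^{-d/2}e^{-3\delta d/5}$. The density
$\gamma*\gamma^h$ has mass $o(1)$ below this level. So
$\limsup R_n(\gamma^h,\gamma)<\ee$. Apply Proposition \ref{prop:exchange},
then let $b'\uparrow b$ and $\delta\downarrow0$. This gives the upper
bounds in (ii) and (iii).

\emph{A necessary condition.} From now on $h^2=b/\sqrt d$, so that
$n_*=h^{-d}$. Suppose that $R_n(K^{hT},\gamma)\le\ee$, and let $V$ have
density $K^T$. Call a sequence of sets $B\subset\RR^d$ \emph{small} if
\[
(n/n_*)\vol(B)\le(2\pi e)^{d/2}e^{-\delta d}
\]
for some fixed $\delta>0$ and all large $d$. Put
$w(t)=\Phi(b(\frac12-t)/\sqrt2)$, a positive and strictly decreasing
function. We claim that, for small $B$,
\begin{equation}\label{e:necessary}
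\liminf_d\EE\bigl[1_{\{V\notin B\}}\,w(|V|^2/d)\bigr]\ge w(1).
\end{equation}

Consider the random set
\[
E=\bigl\{x:\ d-d^{3/4}\le|x|^2\le d+b\sqrt d/2\bigr\}\setminus\bigcup_i(X^{(i)}+hB).
\]
On the shell, $\gamma\le(2\pi e)^{-d/2}e^{o(d)}$. So the removed sets have
negligible mass, and $\int_E\gamma\to\Phi(b/(2\sqrt2))=\ee+w(1)$, uniformly
in the data. With $G$ independent of $V$,
\[
\EE\int_E\hat f\le\PP\bigl(V\notin B,\ |G+hV|^2\le d+b\sqrt d/2\bigr).
\]
Given $V$ with $|V|^2=td$, the probability of the second condition tends to
$w(t)$. The convergence is uniform in $t\ge0$, by monotonicity. Since
$\ee\ge\EE\int_E(\gamma-\hat f)$, we obtain \eqref{e:necessary}.

\emph{Proof of (i).} The ball $B_t=\{|x|^2\le td\}$ has volume at most
$(2\pi et)^{d/2}$. Suppose that $n\le n_*e^{-2\delta d}$ along a
subsequence. Then $B_t$ is small for $t=e^{2\delta}$, and
\eqref{e:necessary} gives $w(t)\ge w(1)$, which is false.

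\emph{Necessity in (ii).} Suppose that $n\le n_*e^{o(d)}$. For each fixed
$t<1$, the set
\[
B=B_t\cup\{K^T\ge(2\pi et)^{-d/2}\}
\]
is small. So \eqref{e:necessary} also holds when $t=t_d\uparrow1$ slowly.
Outside $B$ we have $w(|V|^2/d)\le w(t_d)\to w(1)$. It follows that
$\PP(V\in B)\to0$ and $|V|^2/d\to1$ in probability.

Conditioned on an event of probability tending to $1$, the vector $V$
therefore has density at most $(2\pi e)^{-d/2}e^{o(d)}$ and satisfies
$|V|^2\le d+o(d)$. This conditional law has relative entropy $o(d)$ with
respect to $\gamma$. Talagrand's inequality gives condition (d) of Theorem
\ref{thm:main}. Hence $\chi\to0$.

\emph{Lower bound in (iii).} Let $K=k^{\otimes d}$, write $V=TY$, and
suppose that $n\le n_*e^{(\Delta-3\delta)d}$ along a subsequence. The set
$\mathcal S=\{K\ge(2\pi e)^{-d/2}e^{(\Delta-\delta)d}\}$ contains $Y$ with
probability tending to $1$. If $|\det T|\le e^{\delta d}$ along a further
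subsequence, then $T\mathcal S$ is small, which contradicts
\eqref{e:necessary}.

So $M=T^TT$ satisfies $\log\det M>2\delta d$ for large $d$. Let $M'$ be $M$
with its eigenvalues truncated at $\sqrt d$. Suppose first that
$\tr M'\ge e^\delta d$. Since $Y$ has independent coordinates,
$\Var(Y^TM'Y)\le C\sqrt d\,\tr M'$. Hence $|V|^2\ge e^{\delta/2}d$ with
probability tending to $1$.

Suppose instead that $\tr M'<e^\delta d$. Then $\log\det M'\le\delta d$,
and at most $e^\delta\sqrt d$ eigenvalues were truncated. So
$\|M\|\ge\exp(\delta e^{-\delta}\sqrt d)$. For independent coordinates with
densities at most $1$, every unit marginal has density at most $\sqrt2$
\cite[Theorem 1.2]{RV}. Applying this in the top eigendirection of $M$
shows that $|V|^2/d\to\infty$ in probability. In both cases
\eqref{e:necessary} fails for $B=\emptyset$.
\end{proof}

\section{Conclusion and future work}

In high dimension, the design of a STIT forest has two parts. The linear
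map to Lewis position plays the role of a bandwidth matrix, and can be
fitted to the data. Within Lewis position, the condition $\chi\to0$ decides
both whether the kernel becomes Gaussian and whether the forest is optimal
on the Gaussian benchmark. Several problems remain.

First, the results are asymptotic and do not give a formula for $K_\mu$ in
a fixed dimension. How does $d^{-1}D(K_\mu\|N(0,2\Sigma))$ depend on $\chi$
quantitatively? The proof of Lemma \ref{lem:moments} shows that it is
bounded by an absolute constant. Is it always at most $\Delta$, so that the
Mondrian is the worst STIT?

Second, we have let the number of trees be as large as needed. It would be
useful to know how many trees are required to reach the sample size in
Theorem \ref{thm:samples}.

Finally, the question of optimal directions in \cite{OT} was posed for
regression and classification. There each tree divides by the number of
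samples in a cell rather than by its volume. This changes the effective
kernel when most cells are empty, and we do not know whether $\chi$ still
decides optimality.

\end{document}
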